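# Discriminative Clustering with Adversarial Irrelevant Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative clustering searches for a projection of the data that splits into two tight groups. Its recovery guarantees assume that the remaining directions are random. We ask what can be achieved when they are arbitrary. Suppose that some labeling puts a fraction $p$ of the points in its smaller cluster and has squared correlation $c$ with a projection of the data. In this paper, (a) we characterize the largest squared correlation $\rho_*(p,c)$ that can be guaranteed in polynomial time, through a variational problem over three scalar random variables; (b) we show that the standard semidefinite relaxation attains it when rounded in a plane; (c) we prove that exceeding it is NP-hard, even if the output may have any balance and several labels are planted; and (d) we show that $\rho_*(1/2,c)=2c/\pi$, while $\rho_*(p,c)\sim 2c/\ln(\max\{1-c,\sqrt p\}/p)$ as $p\to0$.

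## 1. Introduction

Clusters in high-dimensional data are often visible along only a few directions. Discriminative clustering looks for such a direction and for the labels simultaneously (De la Torre and Kanade, 2006; Bach and Harchaoui, 2007). Flammarion, Palaniappan and Bach (2016) express this as maximizing the centered correlation between a labeling $y\in\{-1,1\}^n$ and a projection $Xw$ of the data $X\in\mathbb R^{n\times d}$. This objective has no balancing parameter. They show, however, that its direct relaxation is trivial, and they use instead a family of relaxations indexed by the imbalance of the clusters.

Their analysis concerns data $X=[y,Z]$ whose irrelevant dimensions $Z$ have independent entries. Later work treats Gaussian $Z$ (Davis et al., 2021; Zadik et al., 2022). For arbitrary $Z$ the labels are not identifiable, but the following question still makes sense. *If the data have a well-clustered projection, how well clustered a projection can be found efficiently, and is anything better than these relaxations?*

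The closest results concern the numerator of the objective, a positive semidefinite form on $\{-1,1\}^n$. It can be approximated within $2/\pi$ (Nesterov, 1998), and doing better is NP-hard (Briët et al., 2017). For our question this gives the guarantee $8p(1-p)c/\pi$, which vanishes linearly with $p$. Bhaskara et al. (2012) study related ratios over $\{-1,0,1\}^n$. They obtain an $O(\log^2n)$-approximation for positive semidefinite forms. Even for general forms, their evidence against constant factors rests on average-case or unique-games-type hypotheses.

Our answer resembles the theorem of Raghavendra (2008) for constraint satisfaction, in that integrality gap, rounding guarantee and hardness coincide. Here the objective is a ratio, perfectly clustered data are covered, and the hardness relies only on the PCP theorem. The contributions are the following:

- In Section 2, we define the threshold $\rho_*(p,c)$.
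- In Section 3, we show that it is both the integrality gap and the limit of efficient algorithms. We compute it for balanced clusters, and asymptotically for unbalanced ones.
- In Section 4, we give the rounding that attains it.

The matrix $X$ is always centered and of rank $d$. We write $H=X(X^\top X)^{-1}X^\top$ and $\Pi_n=I_n-\frac1n1_n1_n^\top$. The letter $G$ denotes a standard normal variable independent of everything else.

## 2. Worst-Case Formulation

### 2.1 Objective and convex relaxation

For a non-constant labeling $y$, let
$$\rho(X,y)=\max_{w\ne0}\frac{(y^\top Xw)^2}{\|\Pi_ny\|_2^2\,\|Xw\|_2^2}=\frac{y^\top Hy}{y^\top\Pi_ny},\qquad \rho(X)=\max_y\rho(X,y).$$
We call $y$ a *$(p,c)$-labeling* if its smaller cluster has $pn$ points and $\rho(X,y)\ge c$. Here $p\in(0,1/2]$ and $c\in(0,1]$. The imbalance is $\alpha=(1-2p)^2$, so that $y^\top\Pi_ny=n(1-\alpha)=4np(1-p)$. The case $c=1$ corresponds, up to a change of basis, to $X=[\Pi_ny,Z]$ with $Z$ arbitrary.

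The constrained relaxation of Flammarion et al. (2016) is equivalent to
$$\mathrm{SDP}(\alpha)=\max\Big\{\tfrac1n\operatorname{tr}HY:\ Y\succcurlyeq0,\ \operatorname{diag}(Y)=1_n,\ 1_n^\top Y1_n=\alpha n^2\Big\}.\tag{1}$$
If a $(p,c)$-labeling exists, then $\mathrm{SDP}(\alpha)\ge c(1-\alpha)$.

### 2.2 Clusterability of a random variable

For a square-integrable real variable $Z$, define
$$\|Z\|_\star=\sup_{\mathcal E:\ 0<\mathbb P(\mathcal E)<1}\frac{|\operatorname{Cov}(Z,1_{\mathcal E})|}{\sqrt{\mathbb P(\mathcal E)(1-\mathbb P(\mathcal E))}},\qquad J(Z)=\int_{\mathbb R}\sqrt{\mathbb P(Z>t)\,\mathbb P(Z\le t)}\,dt .$$
We view a vector in $\mathbb R^n$ as a random variable by picking a uniform coordinate. Then $\rho(X)$ is the maximum of $\|z\|_\star^2/\operatorname{Var}z$ over nonzero $z$ in the range of $X$. The following facts are proved in Appendix A.1.

**Lemma 1.**

(a) *$\|\cdot\|_\star$ is a seminorm that depends only on the law, and $\|Z\|_\star^2\le\operatorname{Var}Z$.*

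(b) *$|\operatorname{Cov}(Z,Z')|\le\|Z\|_\star J(Z')$.*

(c) *If $\mathbb E[Z\mid U]=0$ and $Z_U$ has the conditional law of $Z$ given $U$, then $\|Z\|_\star^2\le\mathbb E\|Z_U\|_\star^2$.*

(d) *$\|G\|_\star^2=2/\pi$.*

### 2.3 The threshold

A *template* is a triple $T=(Q,M,S)$ of jointly distributed real variables with $Q\in[0,1]$, $\mathbb EM=0$, $\mathbb EM^2\le1$ and $\mathbb ES^2\le1$. We set
$$v(T)=(\mathbb E\,MQ)^2+\big(\mathbb E\,S\sqrt{Q(1-Q)}\big)^2,\qquad R(T)=\max_{\mu^2+\sigma^2=1}\|\mu M+\sigma SG\|_\star^2,$$
and
$$\rho_*(p,c)=\inf\big\{R(T):\ \mathbb EQ=p,\ v(T)\ge c\,p(1-p)\big\}.\tag{2}$$

One may think of $Q$ as the probability that a point belongs to the small cluster, and of $M$ and $S$ as the mean and spread of its projection. Then $v$ measures the fit to the labels. The quantity $R$ measures how clustered the projection remains when its fluctuations are made Gaussian.

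When $\mathbb EQ=p$, we call $v(T)/(p(1-p))$ the *quality* of $T$. It is at most one by the Cauchy–Schwarz inequality.

## 3. Theoretical Analysis

### 3.1 Optimality of the relaxation

**Proposition 2.** *Fix a rational $p\in(0,1/2]$, $c\in(0,1]$, $\varepsilon>0$ and an integer $k\ge1$.*

(a) *There is a randomized polynomial-time rounding of Eq. (1) which, whenever $X$ has a $(p,c)$-labeling, returns with high probability a labeling $\hat y$ with $\rho(X,\hat y)\ge\rho_*(p,c)-\varepsilon$.*

(b) *For rational $X$, it is NP-hard to distinguish the following two cases:*

- *$X$ has $k$ $(p,c)$-labelings which together display all $2^k$ sign patterns;*
- *$\rho(X)\le\rho_*(p,c)+\varepsilon$.*

(c) *There exists $X$ with $\mathrm{SDP}(\alpha)\ge c(1-\alpha)$ and $\rho(X)\le\rho_*(p,c)+\varepsilon$.*

Part (a) is proved in Section 4, and parts (b) and (c) in Appendices C and D. Several comments are in order.

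- **Optimality:** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves on Eq. (1) in the worst case, at any imbalance or noise level. The second case of (b) bounds labelings of *every* balance.

- **Multiple labels:** The presence of all sign patterns implies the linear independence condition in the multi-label analysis of Flammarion et al. (2016). Planting $k$ such labels does not make it easier to find even one good label.

- **Proof technique:** Following Guruswami et al. (2012) and Briët et al. (2017), we encode a formula as a subspace of block vectors and apply the central limit theorem in each block. Their soundness analysis bounds the *number* of blocks with a large coordinate. This is not enough here, since a vector supported on very few blocks may be perfectly clustered. Bhattiprolu (2026) discusses this obstacle for other problems with sparse solutions. Lemma 8 instead bounds the *energy* of the large coordinates, however it is distributed over the blocks.

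### 3.2 Nearly balanced clusters

**Proposition 3.** *We have $\frac2\pi(1-\alpha)c\le\rho_*(p,c)\le\frac2\pi c$. In particular, $\rho_*(1/2,c)=2c/\pi$.*

**Proof.** The template $(p,0,\sqrt c)$ gives the upper bound.

For the lower bound, let $T$ be feasible in Eq. (2), and put $u=\mathbb E\,MQ$ and $u'=\mathbb E\,S\sqrt{Q(1-Q)}$. Let $Z=uMG'+u'SG$, where $G'$ is another independent standard normal variable. Conditioning on $G'$ in Lemma 1(c) gives $\|Z\|_\star^2\le R(T)v(T)$. On the other hand, the event $\{Z>0\}$ and the identity $(2Q-1)^2+4Q(1-Q)=1$ give
$$\|Z\|_\star\ge\mathbb E|Z|=\sqrt{\tfrac2\pi}\,\mathbb E\sqrt{u^2M^2+u'^2S^2}\ge\sqrt{\tfrac2\pi}\,\mathbb E\big[uM(2Q-1)+2u'S\sqrt{Q(1-Q)}\big].$$
The last expectation equals $2v(T)$. Hence $R(T)\ge 8v(T)/\pi\ge\frac2\pi(1-\alpha)c$. ∎

### 3.3 Unbalanced clusters

The lower bound above is Nesterov's guarantee. It is far from the truth for small $p$, as the next result shows (see the proof in Appendix B).

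**Proposition 4.** *As $p\to0$, uniformly in $c\in(0,1]$,*
$$\rho_*(p,c)=\frac{(2+o(1))\,c}{\ln\big(\max\{1-c,\sqrt p\}/p\big)}.$$

- **Effect of imbalance:** If a projection is perfectly clustered, one can efficiently reach squared correlation $(4+o(1))/\ln(1/p)$, and no more. In particular, approximating $\rho(X)$ within any constant factor is NP-hard.

- **Effect of noise:** For $1-c=p^\gamma$ with $\gamma>0$, the constant in front of $1/\ln(1/p)$ is $2/(1-\min\{\gamma,1/2\})$. Noise below $\sqrt p$ has no first-order effect, whereas any fixed positive noise level halves the approximation ratio.

### 3.4 Discussion

These guarantees concern the objective value, not agreement with the planted labels. In Proposition 2(b), the parameters are fixed and the degree of the polynomial reduction depends on them. For intermediate $p$, Eq. (2) characterizes the threshold exactly, but we do not have a closed form.

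## 4. Algorithm

### 4.1 Rounding in a plane

Let $Y\succcurlyeq0$ have unit diagonal and imbalance $\alpha'=1_n^\top Y1_n/n^2$. We split its Gram vectors into a bias and an orthogonal part, as is usual under cardinality constraints (Raghavendra and Tan, 2012).

1. Write $Y_{ij}=\langle u_i,u_j\rangle$, and choose a unit vector $e$ with $\frac1n\sum_iu_i=\sqrt{\alpha'}\,e$.
2. Let $q_i=(1-\langle u_i,e\rangle)/2$, and let $\Gamma$ be the matrix with rows $(u_i-\langle u_i,e\rangle e)/2$.
3. Draw a standard Gaussian vector $g$. For each vector $\zeta$ in the span of $Hq$ and $H\Gamma g$, and each $1\le j<n$, form the labeling that separates the $j$ largest entries of $\zeta$ from the rest.
4. Return the candidate $\hat y$ maximizing $\rho(X,\hat y)$.

As $\zeta$ turns in the plane, the order of its entries changes $O(n^2)$ times. Thus $O(n^3)$ candidates suffice.

**Lemma 5.** *If $\alpha'\ge\alpha$ and $\operatorname{tr}HY\ge cn(1-\alpha)$, then $\rho(X,\hat y)\ge\rho_*(p,c)-\varepsilon$ with probability at least $\varepsilon^2/3$, for every $\varepsilon\in(0,1)$.*

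**Proof.** The $q_i$ lie in $[0,1]$ and have mean $p'=(1-\sqrt{\alpha'})/2\le p$. Moreover, $\|\Gamma_i\|_2^2=q_i(1-q_i)$ and
$$Y=(1_n-2q)(1_n-2q)^\top+4\Gamma\Gamma^\top .$$
Let $a=\|Hq\|_2/\sqrt n$ and $b=\|H\Gamma\|_F/\sqrt n$. Since $H1_n=0$, we have $a^2+b^2=\operatorname{tr}HY/(4n)\ge cp(1-p)$.

For a uniform index $i$, consider the template
$$T=(Q,M,S)=\big(q_i,\ (Hq)_i/a,\ \|(H\Gamma)_i\|_2/b\big),$$
with $0/0=0$. Then $\mathbb E\,MQ=a$. By Cauchy–Schwarz in each row,
$$\mathbb E\,S\sqrt{Q(1-Q)}\ge\langle H\Gamma,\Gamma\rangle/(nb)=b.$$
Thus $v(T)\ge cp(1-p)$.

Replace $T$ by $(1-Q,-M,S)$ on an independent event, whose probability is chosen to bring the mean of $Q$ from $p'$ to $p$. This preserves $v$, and it does not increase $R$ by Lemma 1(c). Hence the original template satisfies $R:=R(T)\ge\rho_*(p,c)$.

Let $(\mu,\sigma)$ attain $R$, and put $\zeta=\mu Hq/a+\sigma H\Gamma g/b$ and $V=\|\zeta\|_2^2/n$. Each coordinate of $\zeta$ is Gaussian, so $\mathbb E_g\zeta_i^4\le3(\mathbb E_g\zeta_i^2)^2$. Therefore $\mathbb EV\le1$ and $\mathbb EV^2\le3$.

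Over the choice of both $i$ and $g$, the variable $\zeta_i$ has the law of $\mu M+\sigma SG$. For each $g$, the vector $\zeta$ is centered and lies in the range of $X$. Lemma 1(c) then yields
$$R\le\mathbb E_g\|\zeta\|_\star^2\le\mathbb E_g\big[\rho(X,\hat y)V\big].$$
If $R\le\varepsilon$ there is nothing to prove. Otherwise the right-hand side is at most $R-\varepsilon+\sqrt{3\,\mathbb P(\rho(X,\hat y)>R-\varepsilon)}$, which concludes. ∎

**Running-time complexity.** We solve Eq. (1) for each $p\in\{1/n,\dots,\lfloor n/2\rfloor/n\}$ and repeat the rounding $O(\varepsilon^{-2}\log n)$ times. Approximate solutions suffice because $\rho_*(p,\cdot)$ is left-continuous (Appendix A.2). Finite precision suffices in the rounding because $\|\cdot\|_\star$ is Lipschitz in $L^2$. This proves Proposition 2(a).

### 4.2 Penalized relaxation

Flammarion et al. (2016) also drop the imbalance constraint and maximize $\frac1n\operatorname{tr}HY+(1-\nu)1_n^\top Y1_n/n^2$. They report that $\nu\in[0,1]$ is enough. This remains true in the worst case: for some $\nu\in[0,1]$, some maximizer satisfies the assumptions of Lemma 5.

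Indeed, if $\mathrm{SDP}(\cdot)$ attains its maximum in $[\alpha,1]$, we take $\nu=1$. Otherwise this concave function has a supergradient $s\le0$ at $\alpha$. From $0=\mathrm{SDP}(1)\le\mathrm{SDP}(\alpha)+s(1-\alpha)$ and $\mathrm{SDP}(\alpha)\le1-\alpha$, we get $s\ge-1$. The solutions of Eq. (1) are then maximizers for $\nu=1+s$.

## 5. Conclusion

We determined how well discriminative clustering can be solved in polynomial time without a model for the irrelevant dimensions. The standard relaxation is optimal at every imbalance and noise level, and imbalance costs a logarithmic factor whose constant we identified. Natural next steps are to solve Eq. (2) for intermediate $p$ and to treat outputs with more than two clusters.

## Appendix A. Auxiliary results

### A.1 Proof of Lemma 1

Part (b) follows from $\operatorname{Cov}(Z,Z')=\int\operatorname{Cov}(Z,1_{Z'>t})\,dt$.

In (a), only the dependence on the law needs an argument. For an event $\mathcal E$ of probability $s$, let $Z'=\mathbb P(\mathcal E\mid Z)$. Then $\operatorname{Cov}(Z,1_{\mathcal E})=\operatorname{Cov}(Z,Z')$, and $J(Z')\le\sqrt{s(1-s)}$ by concavity. The identity above shows that events determined by $Z$ already achieve the supremum.

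For (c), let $s_U=\mathbb P(\mathcal E\mid U)$. By Cauchy–Schwarz and concavity,
$$|\mathbb E\,Z1_{\mathcal E}|\le\mathbb E\Big[\|Z_U\|_\star\sqrt{s_U(1-s_U)}\Big]\le\big(\mathbb E\|Z_U\|_\star^2\big)^{1/2}\sqrt{s(1-s)}.$$

For (d), let $\varphi$ and $\Phi$ be the normal density and distribution function. Among events of probability $s$, half-lines maximize $|\mathbb E\,G1_{\mathcal E}|$, with value $\varphi(\Phi^{-1}(s))$. The function $\Delta(s)=\frac2\pi s(1-s)-\varphi(\Phi^{-1}(s))^2$ satisfies
$$\Delta(0)=\Delta(1/2)=\Delta'(1/2)=0,\qquad \Delta''(s)=2-4/\pi-2\Phi^{-1}(s)^2.$$
On $[0,1/2]$ it is first concave and then convex, hence nonnegative. ∎

### A.2 Left-continuity in $c$

Let $T$ have $\mathbb EQ=p$ and quality $c'$. Changing the signs of $M$ and $S$ if needed, we assume that both expectations in $v(T)$ are nonnegative.

Let $a_0,b_0$ be the $L^2$-norms of $Q-p$ and $\sqrt{Q(1-Q)}$, so that $a_0^2+b_0^2=p(1-p)$. Let $M_0,S_0$ be these variables divided by their norms, with $0/0=0$. The template $(Q,M_0,S_0)$ has quality one.

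For $t\in[0,1]$, put $T_t=(Q,(1-t)M+tM_0,(1-t)S+tS_0)$. The two expectations in $v(T)$ lie in $[0,a_0]$ and $[0,b_0]$. Expanding the squares and using Lemma 1(a), we get
$$\operatorname{quality}(T_t)\ge c'+t^2(1-c'),\qquad\sqrt{R(T_t)}\le\sqrt{R(T)}+t.\tag{3}$$
Since $\rho_*(p,\cdot)$ is nondecreasing, this gives left-continuity at every $c<1$.

For $c=1$, take templates whose quality tends to one, along a subsequence where $a_0$ and $b_0$ converge. If $a_0$ has a positive limit, then $\mathbb E\,MM_0\to1$, so $M-M_0\to0$ in $L^2$. The same holds for $b_0$ and $S-S_0$. There are three cases.

- If both limits are positive, then $R(T)\ge R(Q,M_0,S_0)-o(1)\ge\rho_*(p,1)-o(1)$.
- If $a_0\to0$, then $S\to1$ in $L^2$, so $R(T)\ge2/\pi-o(1)$.
- If $b_0\to0$, then $Q-1_{Q>1/2}\to0$ in $L^2$, so $R(T)\ge\|M\|_\star^2\to1$.

As $\rho_*(p,1)\le2/\pi$, the claim follows. ∎

## Appendix B. Proof of Proposition 4

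Let $L=\ln(1/p)$ and $\eta=\max\{1-c,\sqrt p\}$, so that $L/2\le\ln(\eta/p)\le L$. We write $Z_0=\sqrt{Q(1-Q)}\,G$.

### B.1 Lower bound

Let $T$ be feasible in Eq. (2), and set $R=R(T)$ and $\theta=\mathbb EQ^2/p\in[p,1]$.

We have $\mathbb P(Q>t)\le p/t$ and $\int_0^1t\,\mathbb P(Q>t)\,dt=p\theta/2$. Using the first bound on $[0,\theta]$ and Cauchy–Schwarz on $[\theta,1]$ gives
$$J(Q)\le\sqrt{p\theta}\,\Big(2+\sqrt{\tfrac12\ln(1/\theta)}\Big)\le3\sqrt p.\tag{4}$$

The tail $\psi(t)=\mathbb P(Z_0>t)$ satisfies $\psi\le1/2$, $\int_0^\infty t\psi(t)\,dt\le p/4$ and $\psi(t)\le3p\theta/(2t^4)$. We use these bounds on $[0,\sqrt p]$, $[\sqrt p,\sqrt\theta]$ and $[\sqrt\theta,\infty)$ respectively. Since $\sqrt2+\sqrt6\le4$,
$$J(Z_0)\le2\int_0^\infty\sqrt{\psi(t)}\,dt\le\sqrt p\,\Big(4+\sqrt{\tfrac12\ln(\theta/p)}\Big).\tag{5}$$

By Lemma 1(b),
$$(\mathbb E\,MQ)^2\le R\,J(Q)^2,\qquad \big(\mathbb E\,S\sqrt{Q(1-Q)}\big)^2=\operatorname{Cov}(SG,Z_0)^2\le R\,J(Z_0)^2.$$

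If $\theta\le L\eta$, we add these two inequalities and obtain
$$R\ge\frac{c(1-p)}{9+\big(4+\sqrt{\ln(L\eta/p)/2}\big)^2}=\frac{(2-o(1))c}{\ln(\eta/p)}.$$

If $\theta>L\eta$, then
$$(\mathbb E\,MQ)^2\ge cp(1-p)-\mathbb E\,Q(1-Q)\ge p(\theta-2\eta)\ge p\theta(1-2/L).$$
In this case $\ln(1/\theta)\le L/2$, so Eq. (4) gives
$$R\ge\frac{1-2/L}{(2+\sqrt L/2)^2}=\frac{4-o(1)}L\ge\frac{(2-o(1))c}{\ln(\eta/p)}.$$

### B.2 Upper bound

**Lemma 6.** *If $\mathbb P(Z\ne0)\le\delta<1$ and $\mathbb E(\pm Z-t)_+\le A/t$ for both signs and all $t>0$, then $\|Z\|_\star\le2\sqrt{A/(1-\delta)}+|\mathbb EZ|$.*

**Proof.** By complementation, it suffices to consider events of probability $s\le1/2$. For every $t>0$, $|\mathbb E\,Z1_{\mathcal E}|\le t\min\{s,\delta\}+A/t$. We optimize over $t$ and use $\min\{s,\delta\}\le s(1-s)/(1-\delta)$. Centering adds at most $s|\mathbb EZ|\le\sqrt{s(1-s)}\,|\mathbb EZ|$. ∎

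Direct integration gives
$$\int_0^\infty(|\mu|q-t)_+\frac{dq}{q^3}=\frac{\mu^2}{2t},\qquad\int_0^\infty\mathbb E(\sigma\sqrt q\,G-t)_+\frac{dq}{q^2}=\frac{\sigma^2}{2t}.\tag{6}$$
Note also that multiplying $M$ and $S$ by $\sqrt\lambda\le1$ multiplies both $v$ and $R$ by $\lambda$.

**Case $1-c>\sqrt p$.** Put $\ell=\ln(\eta/p)$. Let $Q$ have density $p/(\ell q^2)$ on $[p,\eta]$, with its remaining mass at zero. Then $\mathbb EQ=p$, $\mathbb P(Q>0)\le1/\ell$ and $\mathbb EQ^2\le p\eta/\ell$. For small $p$, the template $(Q,0,S_0)$ has quality $c'\ge1-\eta/\ell\ge c$.

By Eq. (6), Lemma 6 applies to $Z_0$ with $A=p/(2\ell)$. Since $\operatorname{Var}Z_0=(1-o(1))p$, we get $R\le(2+o(1))/\ell$. Scaling with $\lambda=c/c'$ concludes this case.

The variable $S_0G$ in this construction also shows that *there are symmetric variables of unit variance with arbitrarily small $\|\cdot\|_\star$*. We use this in Appendix D.

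**Case $1-c\le\sqrt p$.** By scaling, it suffices to treat $c=1$. Put $\theta=\sqrt p$, $I_1=[\theta L,1]$ and $I_2=[p,\theta/L]$. Both intervals have logarithmic length $\ell=L/2-\ln L$.

Let $Q$ have density $K\theta/q^3$ on $I_1$ and $K/q^2$ on $I_2$, with its remaining mass at zero. The choice $K=p/(\ell+1/L-\theta)$ gives $\mathbb EQ=p$ and $\mathbb P(Q>0)=O(1/L)$.

For real $\mu,\sigma$, set
$$Z=\mu Q+\sigma Z_0,\qquad Z'=\mu Q1_{Q\in I_1}+\sigma Z_01_{Q\in I_2},\qquad N=K(\mu^2\theta+\sigma^2).$$
The two terms of $Z'$ have disjoint supports, so Eq. (6) gives $\mathbb E(\pm Z'-t)_+\le N/(2t)$. Moreover, $\mathbb E(Z-Z')^2\le N/L$ and $(\mathbb EZ')^2\le\mu^2p^2=o(N)$. Lemmas 6 and 1(a) give $\|Z\|_\star^2\le(2+o(1))N$. On the other hand,
$$\operatorname{Var}Z\ge\mu^2(K\theta\ell-p^2)+\sigma^2K\ell(1-\theta)=(1-o(1))\ell N.$$
These estimates are uniform in $(\mu,\sigma)$. Hence $R(Q,M_0,S_0)\le(2+o(1))/\ell=(4+o(1))/L$. ∎

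## Appendix C. Subspaces without dominant coordinates

Consider 3-CNF formulas with three distinct variables in each clause. Call a formula *$\varepsilon_0$-unsatisfiable* if every assignment violates at least a fraction $\varepsilon_0$ of its clauses. The PCP theorem (Arora et al., 1998) states that, for some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from $\varepsilon_0$-unsatisfiable ones.

### C.1 The base space

Take a formula with $m$ clauses, and index the satisfying assignments of each clause by $[7]$. Let $F$ be the space of real functions $\phi(C,a)$ on $[m]\times[7]$ such that:

- $\sum_a\phi(C,a)$ has the same value $\mu$ for all clauses $C$;
- for each variable $x$, $\sum_{a:\,a(x)=1}\phi(C,a)$ has the same value $\mu_x$ for all clauses $C$ containing $x$.

A satisfying assignment yields an element of $F$ for which each $\phi(C,\cdot)$ is a canonical basis vector.

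**Lemma 7.** *Let the formula be $\varepsilon_0$-unsatisfiable, and let $\phi\in F$. Denote by $s(C)$ the second largest of the seven numbers $\phi(C,a)^2$. Then, with $\gamma=\varepsilon_0/900$, every $(C_0,a_0)$ satisfies*
$$s(C_0)+\frac1m\sum_Cs(C)\ge\gamma\,\phi(C_0,a_0)^2.$$

**Proof.** We may assume that $\phi(C_0,a_0)=1$. Call $C$ *pure* if $s(C)<1/900$. The entries of a pure clause, other than its dominant one, have total absolute value below $1/5$.

If $C_0$ is not pure, we are done. Otherwise $\mu>4/5$. Let $C$ be pure with dominant assignment $b$, and let $x$ be one of its variables. Then $\mu_x<1/5$ if $b(x)=0$, and $\mu_x>\mu-1/5>3/5$ if $b(x)=1$. The assignment $x\mapsto1_{\mu_x>1/2}$ therefore satisfies every pure clause. Hence at least $\varepsilon_0m$ clauses are not pure. ∎

### C.2 Tensor powers

An element $f\in F^{\otimes r}$ consists of blocks $f_U=f(U,\cdot)$, indexed by $U\in[m]^r$, with coordinates $a\in[7]^r$. The sum $\mu(f)=\sum_af(U,a)$ does not depend on $U$. Fixing all the pairs $(U_j,a_j)$ except one gives an element of $F$.

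Tensoring is a standard way of amplifying gaps in Hamming weight (see Bhattiprolu et al., 2025). We need an analytic version.

**Lemma 8.** *For all $\varepsilon_0,\tau>0$ there is $r$ such that, for every $\varepsilon_0$-unsatisfiable formula and every $f\in F^{\otimes r}$,*
$$\sum_U\|f_U\|_\infty^2\le\tau\sum_U\|f_U\|_2^2.$$

**Proof.** Let $P_U(t)$ be the sum of the $t$ largest values of $f_U^2$, and let $P(t)=\sum_UP_U(t)$. Put $\Lambda=\lceil56/\gamma\rceil$. We prove that, for positive integers $t$,
$$P(\Lambda t)\ge2P(t)\quad\text{whenever }\log_2(\Lambda t)\le r/\Lambda.\tag{7}$$
Iterating gives $P(1)\le2^{-\lfloor r/(\Lambda\log_2\Lambda)\rfloor}\sum_U\|f_U\|_2^2$, which is the lemma.

An *$i$-line* is a set of seven points of $[7]^r$ that agree outside coordinate $i$. Let $s_i(U,a)$ be the second largest value of $f_U^2$ on the $i$-line through $a$. Let $\Sigma_i(U)$ be the sum of the $t$ largest of these second values, counting each $i$-line once. The sum of $s_i(U,a)$ over any $t$ points $a$ is then at most $7\Sigma_i(U)$.

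Write $U^{i\to C}$ for $U$ with its $i$-th entry replaced by $C$. Lemma 7 gives
$$\gamma f(U,a)^2\le s_i(U,a)+\frac1m\sum_Cs_i(U^{i\to C},a).$$
We sum this over the $t$ largest coordinates of each block, then over $U$ and $i$. Resampling $U_i$ preserves the uniform measure on blocks, so
$$\gamma rP(t)\le14\sum_U\sum_{i=1}^r\Sigma_i(U).\tag{8}$$

Next we use a classical isoperimetric bound: for nonempty $\mathcal D\subseteq[7]^r$, at most $|\mathcal D|\log_2|\mathcal D|$ lines contain two or more points of $\mathcal D$. Indeed, let $a$ be uniform on $\mathcal D$. Each such line contributes at least $2/|\mathcal D|$ bits to the sum over $i$ of the conditional entropies of $a_i$ given the other coordinates. By the chain rule, this sum is at most $\log_2|\mathcal D|$.

Fix $U$, and let $\lambda$ be the $(\Lambda t)$-th largest value of $f_U^2$, so that $\Lambda t\lambda\le P_U(\Lambda t)$. For $u\ge\lambda$, the set $\mathcal D_u=\{a:f(U,a)^2>u\}$ has fewer than $\Lambda t$ points. The second value of a line exceeds $u$ exactly when the line contains at least two points of $\mathcal D_u$. Therefore
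$$\sum_i\Sigma_i(U)\le rt\lambda+\log_2(\Lambda t)\int_\lambda^\infty|\mathcal D_u|\,du\le\Big(\frac r\Lambda+\log_2(\Lambda t)\Big)P_U(\Lambda t)\le\frac{2r}\Lambda P_U(\Lambda t).$$
With Eq. (8), this gives $P(\Lambda t)\ge(\gamma\Lambda/28)P(t)$, and Eq. (7) follows. ∎

## Appendix D. Proof of Proposition 2(b) and (c)

### D.1 Finite designs

A *design* is a random triple $\omega=(Q,A,D)$ taking finitely many rational values with rational probabilities, such that $Q\in(0,1)$, $\mathbb EQ=p$, $\mathbb EA=0$ and $D\not\equiv0$. Given $\omega$, let $B$ be Bernoulli with parameter $Q$, and put
$$W=A+D(B-Q),\qquad\bar S=D\sqrt{Q(1-Q)}.$$

**Lemma 9.** *For every $\varepsilon>0$, there is a design with $\operatorname{Corr}(W,B)^2\ge c$ such that, for all real $\mu,\sigma$,*
$$\|\mu A+\sigma\bar SG\|_\star^2\le(\rho_*(p,c)+\varepsilon/2)\operatorname{Var}(\mu A+\sigma\bar SG).\tag{9}$$

**Proof.** We have
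$$\operatorname{Corr}(W,B)^2=\frac{\big(\mathbb E\,AQ+\mathbb E\,\bar S\sqrt{Q(1-Q)}\big)^2}{p(1-p)(\mathbb EA^2+\mathbb E\bar S^2)}.\tag{10}$$
This expression and the best constant in Eq. (9) are continuous under $L^2$-perturbations of $(Q,A,\bar S)$, as long as $A$ and $\bar S$ are nonzero.

Any square-integrable triple with $Q\in[0,1]$, $\mathbb EQ=p$ and $\mathbb EA=0$ can be approximated in this sense by designs. To do so, shrink $Q$ slightly towards $p$, discretize the law, restore the two means by small rational shifts, and choose a rational $D$ on each atom.

Let $T=(Q,M,S)$ be nearly optimal in Eq. (2), and suppose first that $c<1$. By Eq. (3), we may assume that its quality exceeds $c$. Let $N$ be an independent symmetric variable with unit variance and $\|N\|_\star$ arbitrarily small (Appendix B.2). Add multiples of $N$ to $M$ and $S$ so that both second moments become one.

This leaves $v(T)$ unchanged. It increases $\sqrt{R(T)}$ by at most $2\|N\|_\star$, because $\|NG\|_\star\le\|N\|_\star$ by Lemma 1(c). We now have $\operatorname{Var}(\mu M+\sigma SG)=\mu^2+\sigma^2$.

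Choose nonzero $u,u'$ close to the two expectations in $v(T)$. For the triple $(Q,uM,u'S)$, the right-hand side of Eq. (10) exceeds $c$, and the best constant in Eq. (9) is $R(T)$. A close enough design has the required properties.

Suppose now that $c=1$, and use the notation of Appendix A.2. If $a_0,b_0>0$, equality in Cauchy–Schwarz forces $M=\pm M_0$ and $S=\pm S_0$. We approximate only $Q$, and take $A=Q-p$ and $D=1$, so that $W=B-p$ exactly. If $a_0=0$ or $b_0=0$, then $R(T)\ge2/\pi$, and the design $(p,0,1)$ works. ∎

### D.2 The reduction

Fix a design from Lemma 9 and a small $\delta>0$. For fixed $q\in(0,1)$, consider sums
$$\sum_aw_a\frac{B_a-q}{\sqrt{q(1-q)}},\qquad\|w\|_2=1,$$
where the $B_a$ are independent Bernoulli variables with parameter $q$. By Lindeberg's theorem, they converge in law to $G$ as $\|w\|_\infty\to0$. Their second moments equal one, so they also converge in the quadratic Wasserstein distance.

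Hence there is $\tau\in(0,\delta^2]$ with the following property. For each of the finitely many values $q$ of $Q$, every such sum with $\|w\|_\infty^2\le\sqrt\tau$ can be coupled to a standard normal variable with mean squared error at most $\delta$. We take $r$ from Lemma 8 for this $\tau$.

**The data.** Draw a uniform $U\in[m]^r$ and an independent $\omega=(Q,A,D)$. Then draw independent Bernoulli variables $B_a^j$ with parameter $Q$, for $a\in[7]^r$ and $j\le k$. The data points are the outcomes of this experiment, repeated in proportion to their rational probabilities. Thus $n=O(m^r)$.

For $f^1,\dots,f^k\in F^{\otimes r}$, define $z\in\mathbb R^n$ by
$$z=A\sum_j\mu(f^j)+D\sum_j\sum_af^j(U,a)(B_a^j-Q).\tag{11}$$
These vectors are centered and form a rational subspace. It is nonzero, because $D\not\equiv0$ and $F$ contains nonzero elements supported on a single clause (seven unknowns, four equations). We let the columns of $X$ be a basis of this subspace. The construction takes polynomial time.

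**Satisfiable formulas.** A satisfying assignment gives $f\in F^{\otimes r}$ such that $\mu(f)=1$ and each $f_U$ is the indicator of a point $a(U)$. Taking $f^j=f$ and the other components zero gives $z=A+D(B^j_{a(U)}-Q)$. The pair $(z,B^j_{a(U)})$ has the law of $(W,B)$. Hence $y_j=2B^j_{a(U)}-1$ is a $(p,c)$-labeling. All $2^k$ sign patterns occur because $0<Q<1$.

**$\varepsilon_0$-unsatisfiable formulas.** Let $z$ be as in Eq. (11). With $\mu=\sum_j\mu(f^j)$ and $\sigma_{U,j}=\|f^j_U\|_2$, we can write
$$z=\mu A+\bar S\sum_j\sigma_{U,j}G_{U,j}.$$
Given $(U,\omega)$, the $G_{U,j}$ are independent normalized sums of the form above. Terms with $\sigma_{U,j}=0$ are omitted.

Call $(U,j)$ *heavy* if $\|f^j_U\|_\infty^2>\sqrt\tau\,\sigma_{U,j}^2$. By Lemma 8, the heavy pairs carry at most a fraction $\sqrt\tau\le\delta$ of $\sum_{U,j}\sigma_{U,j}^2$.

Conditionally on $(U,\omega)$, we couple each $G_{U,j}$ to a standard normal variable, independently over $j$. The mean squared error is at most $2$ for heavy pairs and at most $\delta$ for the others. Replacing the $G_{U,j}$ by these normal variables gives a variable $\tilde z$ with
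$$\operatorname{Var}\tilde z=\operatorname{Var}z,\qquad\mathbb E(z-\tilde z)^2\le3\delta\operatorname{Var}z .$$

Given $U$, the variable $\tilde z$ is centered and has the law of $\mu A+\sigma_U\bar SG$, where $\sigma_U^2=\sum_j\sigma_{U,j}^2$. Eq. (9) and Lemma 1(c) give $\|\tilde z\|_\star^2\le(\rho_*(p,c)+\varepsilon/2)\operatorname{Var}z$. By Lemma 1(a),
$$\rho(X)\le\Big(\sqrt{\rho_*(p,c)+\varepsilon/2}+\sqrt{3\delta}\Big)^2\le\rho_*(p,c)+\varepsilon$$
for $\delta$ small enough. This proves Proposition 2(b). ∎

### D.3 Integrality gap

Apply the reduction with $k=1$ and $\varepsilon_0=1/8$ to the formula made of all eight clauses on three variables $x_1,x_2,x_3$. Then $\rho(X)\le\rho_*(p,c)+\varepsilon$.

Let $e_0,\dots,e_3$ be orthonormal. If $a$ makes an odd number of literals of $C$ true, put
$$w(C,a)=\tfrac14\Big(e_0+\sum_{j=1}^3(2a(x_j)-1)e_j\Big),$$
and put $w(C,a)=0$ otherwise. For each clause, these vectors are orthogonal and sum to $e_0$, and those with $a(x_j)=1$ sum to $(e_0+e_j)/2$.

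Hence every coordinate of $w(U,a)=\bigotimes_iw(U_i,a_i)$ defines an element of $F^{\otimes r}$. Within a block, these vectors are orthogonal and sum to $e=e_0^{\otimes r}$.

To each data point, attach the vectors
$$b=\sum_aB_aw(U,a),\qquad z=Ae+D\sum_a(B_a-Q)w(U,a).$$
The vectors $e-2b$ have unit norm and mean $(1-2p)e$, so their Gram matrix $Y$ is feasible in Eq. (1). Each coordinate of $z$ lies in the range of $X$. Moreover, $\mathbb E\langle z,b\rangle=\operatorname{Cov}(W,B)$ and $\mathbb E\|z\|_2^2=\operatorname{Var}W$. By Cauchy–Schwarz,
$$\frac{\operatorname{tr}HY}{4n}\ge\frac{\operatorname{Cov}(W,B)^2}{\operatorname{Var}W}\ge c\,p(1-p),$$
which proves Proposition 2(c). ∎
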